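# Finiteness of Critical Points of Maximum-Likelihood Time-of-Arrival-Based Source Localization in Two and Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximum-likelihood formulation of source localization from positive range measurements. The isolation of its critical points has been used as a hypothesis in the localization literature. We prove that the critical points are finite in number on $\mathbb R^2$ whenever the anchors do not all coincide, and on $\mathbb R^3$ whenever they are not collinear. No genericity or small-noise assumption is needed, and neither the geometric condition nor the positivity of the ranges can be dropped. The same statement is known to be false on $\mathbb R^3$ for the squared-range formulation. In arbitrary dimension, for affinely spanning anchors, we show that only finitely many critical points have a smaller objective value than every anchor. In particular, there are finitely many maximum-likelihood estimates. The proof confines any curve of critical points to a sphere about the centroid of the anchors. In $\mathbb R^3$, such curves are then excluded by a parity argument on their complexification. As a further application, we show that geometric circle fitting has finitely many critical points if and only if the data are not collinear.

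*Keywords:* source localization, time of arrival (TOA), maximum likelihood, critical points, circle fitting

## 1. Introduction

Consider a source at an unknown position $x^\star\in\mathbb R^d$ and anchors at known positions $a_1,\dots,a_m\in\mathbb R^d$. Time-of-arrival measurements provide the ranges
$$r_j=\|x^\star-a_j\|+w_j,\qquad j=1,\dots,m,$$
where $w_j$ is noise. If the noise terms are independent centered Gaussians, the maximum-likelihood (ML) estimates of $x^\star$ are the solutions of
$$\min_x\ f(x):=\sum_{j=1}^m p_j\big(\|x-a_j\|-r_j\big)^2. \tag{ML}$$
Here the weights $p_j>0$ are proportional to the inverse variances and sum to one. We call $c:=\sum_jp_ja_j$ the centroid. **Throughout, we assume that $r_j>0$ for all $j$.** The ranges are otherwise arbitrary.

A *critical point* of $f$ is a point other than an anchor at which $\nabla f=0$. These are the points at which local methods can stall. The most basic question about them is whether they are finite in number or can form a curve. Sard's theorem gives isolation for almost all data when the anchors affinely span $\mathbb R^d$. However, it says nothing about a given instance, and noiseless, quantized and symmetric data all lie in sets of measure zero. In this work, we answer the question for every instance with $d=2$ or $d=3$.

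### 1.1. Related Works

Beck, Teboulle and Chikishev [2] analyzed iterative schemes for (ML), started from a point whose objective value is below that of every anchor. To obtain convergence of the whole sequence of iterates, they assumed that the critical points are isolated. Luke et al. [9] later gave an algorithm whose convergence follows from the Kurdyka–Łojasiewicz property. That approach neither requires nor yields isolation.

Pun and So [11] pointed out that the isolation assumption lacked justification. They examined it for the squared-range objective $\sum_j(\|x-a_j\|^2-r_j^2)^2$, whose stationarity condition reduces to one scalar equation. For absolutely continuous noise, they obtained at most $2d+1$ critical points almost surely. They also found a noiseless instance on $\mathbb R^3$, with anchors at the vertices of a box, that has a circle of critical points [11, Example 8]. Their reduction does not apply to (ML), which involves $m$ square roots.

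The closest results in method come from mechanics and potential theory. Following a hypothetical curve of solutions into the complex domain is an established technique for central configurations [1, 7]. Enciso and Peralta-Salas [6] used it to prove that positive point charges in $\mathbb R^3$ have finitely many equilibria. Zhou [13] treated a planar Newtonian potential with an added quadratic term. From [6] we take the strategy of finding functions without poles on a compact Riemann surface, the use of homogeneous coordinates on a quadric, and one local computation, which is identified below.

In [6, 13], the potential is infinite at the sites, so the complexified curve cannot pass through them. By contrast, $f$ is finite at the anchors, and the analogue of the function used in [6] may have poles there. Example 2 shows that this obstacle is real. We overcome it with two other functions, constructed in Proposition 2 and Theorem 2.

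### 1.2. Our Contributions

- *Geometric Perspective:* We prove that $f$ has finitely many critical points if $d=2$ and the anchors do not all coincide, or if $d=3$ and they are not collinear. For the remaining configurations in these dimensions, the only possible continuum is one circle or sphere of global minimizers (Theorem 3). The key step is a finiteness theorem for sums of distances on the two-dimensional sphere (Theorem 2).

- *Estimation Perspective:* For affinely spanning anchors in any dimension, we give a restrictive necessary condition for a critical point to be non-isolated (Theorem 1). It implies that the set of ML estimates is finite (Corollary 1). We also show that non-collinear planar data have at most finitely many best-fitting circles (Theorem 4).

- *Algorithmic Perspective:* For affinely spanning anchors in any dimension, the isolation assumption holds throughout the sublevel set in which the schemes of [2] operate. This gives a convergence criterion that does not depend on the algorithm (Corollary 2).

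### 1.3. Notation

For $u,v\in\mathbb C^d$, we write $u\cdot v=\sum_ku_kv_k$ for the *bilinear* product and $\|u\|=(u\cdot\bar u)^{1/2}$ for the norm. A meromorphic function is *regular* at a point if it has no pole there. In a local coordinate $\tau$, we write $\operatorname{ord}$ for the order of vanishing at $\tau=0$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\tau\to0$.

## 2. Optimization Landscape

In this section, $d$ is arbitrary. Translate so that $c=0$, and put
$$q_j=p_jr_j>0,\qquad \rho_j=\|x-a_j\|,\qquad y_j=\frac{q_j}{\rho_j},\qquad \sigma=\sum_jy_j-1 .$$
Up to an additive constant, $f$ equals $2\varphi$, where
$$\varphi(x)=\tfrac12\|x\|^2-\sum_jq_j\rho_j .$$
The critical points are the solutions of either of the equivalent equations
$$x=\sum_jy_j(x-a_j),\qquad\qquad \sigma x=\sum_jy_ja_j. \tag{1}$$

No anchor is a local minimizer. Indeed, for a unit vector $e$ and small $\varepsilon>0$, convexity of the distance functions gives
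$$\varphi(a_j+\varepsilon e)+\varphi(a_j-\varepsilon e)-2\varphi(a_j)\le\varepsilon^2-2q_j\varepsilon<0.$$

We first record an optimality certificate. Certificates of this kind arise from Lagrangian duality; cf. [12].

**Proposition 1.** *Let $x$ be a critical point with $\sigma(x)=0$. Then $x$ is a global minimizer, and every global minimizer has the same distances to the anchors as $x$.*

*Proof.* For $x'\in\mathbb R^d$, write $\rho_j'=\|x'-a_j\|$. Since $2\rho_j\rho_j'=\rho_j'^2+\rho_j^2-(\rho_j'-\rho_j)^2$, we have
$$\varphi(x')=\Big[\tfrac12\|x'\|^2-\tfrac12\sum_jy_j(\rho_j'^2+\rho_j^2)\Big]+\tfrac12\sum_jy_j(\rho_j'-\rho_j)^2,$$
where $y_j$ and $\rho_j$ are evaluated at $x$. The bracket is quadratic in $x'$ with Hessian $-\sigma(x)I=0$, and its gradient at $x$ vanishes by (1). Hence it is constantly equal to $\varphi(x)$. Both claims follow. □

Our analysis of non-isolated critical points uses the following standard construction; cf. [6, Lemma 2.1]. By an *arc* we mean a non-constant real-analytic semialgebraic map from an open interval to $\mathbb R^d\setminus\{a_1,\dots,a_m\}$.

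**Fact 1.** *(a) A semialgebraic set $Z\subseteq\mathbb R^d\setminus\{a_1,\dots,a_m\}$ has finitely many isolated points. Every non-isolated point of $Z$ is a limit point of an arc in $Z$ [4, Theorem 2.4.5 and Proposition 8.1.13].*

*(b) The coordinates $x_1,\dots,x_d$ and distances $\rho_1,\dots,\rho_m$ along an arc generate a field of transcendence degree one over $\mathbb C$. This is the field of meromorphic functions on a compact connected Riemann surface $\Sigma$ [8, Section I.6].*

Thus $x$ and the $\rho_j$ may be regarded as meromorphic functions on $\Sigma$. A rational identity among them holds on $\Sigma$ if and only if it holds along the arc. In particular, $\rho_j^2=(x-a_j)\cdot(x-a_j)$ on $\Sigma$. A function without poles on $\Sigma$ is constant, so $x$ has at least one pole. All critical sets considered below are semialgebraic.

**Proposition 2.** *Along any arc of critical points of $f$, both $\|x\|$ and $\sum_jq_j\rho_j$ are constant. Moreover, $\sigma x\to0$ at every pole of $x$ on $\Sigma$.*

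*Proof.* The function $\varphi$ has a constant value $\varphi_0$ along the arc. With $t=x\cdot x$, we therefore have on $\Sigma$
$$t=2\varphi_0+2\sum_jq_j\rho_j,\qquad \rho_j^2=t-2a_j\cdot x+\|a_j\|^2. \tag{2}$$
Let $P$ be a pole of $x$. Write $x=\tau^{-k}(v+o(1))$ with $k>0$ and $v\ne0$, and put $R=|\tau|^{-k}$. By (2), $t=O(|t|^{1/2}+R^{1/2})$, so $t=O(R^{1/2})$.

If $a_j\cdot v\ne0$, then $|\rho_j|^2$ is of exact order $R$, and $y_j=O(R^{-1/2})$. If $a_j\cdot v=0$, then also $a_j\cdot\bar v=0$, because $a_j$ is real. Multiplying (1) by $\bar v$ gives
$$\sigma\,(x\cdot\bar v)=\sum_{j:\,a_j\cdot v\neq0}y_j\,(a_j\cdot\bar v)=O(R^{-1/2}).$$
Since $x\cdot\bar v=\tau^{-k}(\|v\|^2+o(1))$, we obtain $\sigma=O(R^{-3/2})$. In particular, $\sigma x\to0$.

Let $B$ be the set of indices $j$ for which $\rho_j$ is regular at $P$. For $j\notin B$ we have $y_j\to0$. Hence
$$\sum_{j\in B}y_j\,(1,a_j)=(1+\sigma,\sigma x)+o(1)\longrightarrow(1,0).$$
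Linear subspaces of $\mathbb C^{1+d}$ are closed, so there are constants $\beta_j$ with $\sum_{j\in B}\beta_j=1$ and $\sum_{j\in B}\beta_ja_j=0$. By (2),
$$t=\sum_{j\in B}\beta_j\big(\rho_j^2-\|a_j\|^2\big),$$
which is regular at $P$. Thus $t$ has no poles and is constant. By (2), so is $\sum_jq_j\rho_j$. □

Proposition 2 confines every arc of critical points to a sphere about the centroid. The next lemma deals with the circles on that sphere. The *axis* of a circle in $\mathbb R^d$ is the $(d-2)$-dimensional affine subspace through its center that is orthogonal to its plane.

**Lemma 1.** *Let $q_1,\dots,q_m>0$. If $\sum_jq_j\|x-a_j\|$ is constant on an arc of a circle, then every $a_j$ lies on the axis of that circle.*

*Proof.* Parametrize the circle by $\zeta=e^{\mathrm i\theta}$. Then $\rho_j^2=\alpha_j+\beta_j\zeta+\bar\beta_j\zeta^{-1}$, where $\beta_j=0$ exactly when $a_j$ is on the axis.

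Start at a point of the arc and follow a path that avoids the zeros of the $\rho_j^2$ to a small circle about $\zeta=0$. Go once around that circle and return along the same path. Under this analytic continuation, $\rho_j$ changes sign if $\beta_j\neq0$, because $\rho_j^2$ has a simple pole at $0$. The other $\rho_j$ are constant. The sum $\sum_jq_j\rho_j$ is unchanged, so $\sum_{j:\beta_j\ne0}q_j\rho_j=0$ at the starting point. All its terms are positive there, so this sum is empty. □

**Theorem 1.** *Suppose that the anchors affinely span $\mathbb R^d$. If $\hat x$ is a non-isolated critical point of $f$, then there are four affinely independent anchors $a_i$ satisfying*
$$\|a_i-c\|=\|\hat x-c\|\qquad\text{and}\qquad f(a_i)\le f(\hat x). \tag{3}$$

*Proof.* Take an arc of critical points with limit point $\hat x$, and let
$$I=\{i:\ x(P)=a_i\text{ for some }P\in\Sigma\}.$$
Every $i\in I$ satisfies (3). Indeed, the constancy of $x\cdot x$ gives $\|a_i\|=\|\hat x\|$. Since $\rho_j(P)=\pm\|a_i-a_j\|$, equation (2) gives
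$$\varphi(\hat x)=\tfrac12\|a_i\|^2-\sum_jq_j\rho_j(P)\ge\varphi(a_i).$$

Let $\ell$ be any real affine function that vanishes at $a_i$ for all $i\in I$. We claim that $\sigma\ell(x)$ has no poles. At a pole of $x$ it tends to zero, by Proposition 2. At any other point $P$, write $x(P)=b+\mathrm ib'$ with $b,b'\in\mathbb R^d$, and let $J=\{j:\rho_j(P)=0\}$. We may assume that $J\neq\emptyset$. With $S=\sum_{j\in J}y_j$, the function $\sigma-S$ is regular at $P$. By (1), so is $\sum_{j\in J}y_j(x-a_j)$.

*Case 1: $b'\ne0$.* We follow [6, Proposition 4.2]. For $j\in J$, the imaginary part of $\rho_j(P)^2=0$ gives $b'\cdot a_j=b'\cdot b$. Hence $S\,b'\cdot(x-b)$ is regular. The factor $b'\cdot(x-b)$ equals $\mathrm i\|b'\|^2\ne0$ at $P$, so $S$ is regular.

*Case 2: $b'=0$.* Here $a_j=b$ for all $j\in J$, so $S(x-b)$ is regular. Moreover, $J\subseteq I$, so $\ell(b)=0$. Hence $S\ell(x)$ is regular.

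This proves the claim. As $\sigma\ell(x)$ vanishes at the poles of $x$, it vanishes identically. If $\sigma\equiv0$, then by Proposition 1 all points of the arc would have the same distances to the anchors. This is impossible for spanning anchors. Hence $\ell(x)\equiv0$.

It follows that the arc lies in the affine hull of $\{a_i:i\in I\}$. It also lies on a sphere. If that hull had dimension at most two, the arc would lie on a circle. Proposition 2 and Lemma 1 would then put all anchors in a proper affine subspace. Therefore the hull has dimension at least three. □

**Corollary 1.** *Suppose that the anchors affinely span $\mathbb R^d$. Then $f$ has finitely many critical points in $\{x:f(x)<\min_jf(a_j)\}$, and in particular finitely many global minimizers. If no four affinely independent anchors are equidistant from $c$, then the whole critical set is finite.*

*Proof.* Combine Theorem 1 with Fact 1(a), and recall that no anchor is a minimizer. □

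The last condition is automatic for $d\le2$. On $\mathbb R^3$ with equal weights, it fails for the most common arrays, including the regular tetrahedron and every box. These require a different argument.

## 3. Critical Points on a Sphere

By Proposition 2, it remains to study a sum of distances restricted to a sphere. In this section, the points $a_j$ and the positive weights $q_j$ are arbitrary, and $\mathbb S^2$ is the unit sphere in $\mathbb R^3$.

**Theorem 2.** *Let $q_1,\dots,q_m>0$, and suppose that $a_1,\dots,a_m\in\mathbb R^3$ do not all lie on one line through the origin. Then the restriction of $g(x)=\sum_jq_j\|x-a_j\|$ to $\mathbb S^2\setminus\{a_1,\dots,a_m\}$ has finitely many critical points.*

*Proof.* Otherwise, Fact 1 gives an arc of critical points, which we shorten so that its velocity does not vanish. Along it, $g$ has a constant value $g_0$, and
$$\sum_jy_ja_j=\lambda x,\qquad\text{where }\ \lambda:=\sum_jy_j\,(a_j\cdot x). \tag{4}$$
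The axis of a circle on $\mathbb S^2$ is a line through the origin. By Lemma 1, the arc is therefore not contained in a plane. Define
$$\Lambda=\sum_{j=1}^m\frac{q_j\,(1-\|a_j\|^2)^2}{\rho_j^3}-g_0 .$$
The numerator vanishes exactly for the anchors on $\mathbb S^2$, which are the only anchors that the complexified curve can pass through. We need the following lemma, which is proved below.

**Lemma 2.** *Along a non-planar arc of critical points of $g|_{\mathbb S^2}$, we have $\Lambda\equiv0$.*

Let $e$ be the unit tangent of the arc and let $n=x\times e$, so that $x,e,n$ is an orthonormal frame. Since $1+\|a_j\|^2=\rho_j^2+2a_j\cdot x$, we have
$$(1-\|a_j\|^2)^2=(1+\|a_j\|^2)^2-4\|a_j\|^2=\rho_j^4+4\rho_j^2(a_j\cdot x)-4(a_j\cdot e)^2-4(a_j\cdot n)^2 .$$
The derivative of $y_j$ with respect to arc length is $q_j(a_j\cdot e)/\rho_j^3$. Differentiating (4) and multiplying by $e$ thus gives
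$$\sum_j\frac{q_j(a_j\cdot e)^2}{\rho_j^3}=\lambda .$$
Substituting these two identities into the definition of $\Lambda$, we find
$$\Lambda=-4\sum_j\frac{q_j(a_j\cdot n)^2}{\rho_j^3}.$$
By Lemma 2, $a_j\cdot n=0$ along the arc for every $j$. Two of the $a_j$ are linearly independent, so $n$ is constant. The arc then lies in the plane $x\cdot n=0$, a contradiction. □

Individual terms of $\Lambda$ can have poles at non-real points of $\Sigma$. The following local statement shows that these poles cancel. The reason is that a homogeneous function of degree $1/2$ and a holomorphic function cannot balance each other in the way that a pole would require.

**Lemma 3.** *Let $Y(\tau)$ be a holomorphic germ in $\mathbb C^2$ with $Y(0)=0$, whose image is not contained in a line through $0$. Let $H$ be holomorphic near $0\in\mathbb C^2$. For $j$ in a finite set, let $q_j\in\mathbb C$, let $\ell_j$ be a non-zero linear form on $\mathbb C^2$, and let $s_j(\tau)$ be a holomorphic germ with $s_j^2=\ell_j(Y)$. Suppose that*
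$$\sum_jq_js_j+H(Y)=0\qquad\text{and}\qquad\sum_j\frac{q_j\ell_j}{2s_j}+DH(Y)=0. \tag{5}$$
*Then $T:=\sum_jq_js_j^{-3}\,\ell_j\otimes\ell_j$ is bounded as $\tau\to0$.*

*Proof.* Choose linear coordinates in which $Y=(\xi,\eta)$ with $k:=\operatorname{ord}\xi<\operatorname{ord}\eta$. By hypothesis, $\eta\not\equiv0$. Write $\ell_j=\alpha_j\,d\xi+\beta_j\,d\eta$.

First consider the indices with $\alpha_j=0$, if there are any. For them, $s_j=\gamma_js$, where $s^2=\eta$ and the constants $\gamma_j$ satisfy $\gamma_j^2=\beta_j$. Let $C$ be the sum of $q_j\gamma_j$ over these indices. Their contributions to the two sums in (5) and to $T$ are
$$Cs,\qquad \frac{C}{2s}\,d\eta,\qquad \frac{C}{s^3}\,d\eta\otimes d\eta.$$
Every other term of the second equation in (5) is $O(|\xi|^{-1/2})=o(|s|^{-1})$. Hence $C=0$, and these indices can be discarded. If no index remains, we are done.

Otherwise $k$ is even, and we choose a germ $z$ with $z^2=\xi$. Put $u=\eta/\xi$, so that $u\to0$ and $u\not\equiv0$. Then $s_j=z\,\gamma_j(u)$, where $\gamma_j$ is now a holomorphic branch of $(\alpha_j+\beta_ju)^{1/2}$ near $u=0$. Let $G=\sum_jq_j\gamma_j$ and $\Phi=z\,G(u)$. The first equation in (5) and the $d\eta$-component of the second become
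$$\Phi=-H(\xi,\eta),\qquad G'(u)=-z\,H_\eta(\xi,\eta). \tag{6}$$
Using $\alpha_j=\gamma_j^2-\beta_ju$, we compute the entries of $T$:
$$z^3T_{\eta\eta}=-4G'',\qquad z^3T_{\xi\eta}=2G'+4uG'',\qquad z^3T_{\xi\xi}=G-4uG'-4u^2G''.$$
If $G\equiv0$, then $T=0$. Otherwise, let $\mu$ be the order of $G$ at $u=0$.

Since $\Phi\to0$, we have $H(0)=0$, and so $H(\xi,\eta)=O(z^2)$. By (6), both $G(u)$ and $G'(u)$ are $O(z)$. Thus $\mu\ge2$, and
$$T=O(z^{-3}u^{\mu-2})=O(\Phi/\eta^2).$$
It suffices to show that the meromorphic germ $\Phi/\eta^2$ has no pole.

Suppose that it has one, so that $\eta^2=o(\Phi)$. Expand
$$H=H_0(\xi)+\eta H_1(\xi)+O(\eta^2),\qquad H_\eta=H_1(\xi)+O(\eta).$$
Since $\eta\,G'(u)/z=z\,uG'(u)=(\mu+o(1))\Phi$, the equations (6) yield
$$\eta H_1(\xi)=-(\mu+o(1))\,\Phi,\qquad H_0(\xi)=(\mu-1+o(1))\,\Phi .$$
As $\mu\ge2$ and $\Phi\not\equiv0$, neither $H_0$ nor $H_1$ vanishes identically. The orders in $\tau$ of $H_0(\xi)$ and $H_1(\xi)$ are multiples of $k$. The second relation therefore shows that $k$ divides $\operatorname{ord}\Phi$. The first then shows that $k$ divides $\operatorname{ord}\eta$. But $\Phi=zG(u)$ gives
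$$\operatorname{ord}\Phi=\frac k2+\mu\,(\operatorname{ord}\eta-k),$$
which is not a multiple of $k$. This is a contradiction. □

*Proof of Lemma 2.* Add an index $j=0$ with $a_0=0$, $\rho_0=1$ and $q_0=-g_0$. Equip $\mathbb C^4$ with the bilinear form
$$\langle U,V\rangle=U_0V_0-U_1V_1-U_2V_2-U_3V_3,$$
and put $X=(1,x)$ and $A_j=(1+\|a_j\|^2,\,2a_j)$. On $\Sigma$ we have
$$\langle X,X\rangle=0,\qquad\langle A_j,X\rangle=\rho_j^2,\qquad\langle A_j,A_j\rangle=(1-\|a_j\|^2)^2\ge0,$$
and
$$\sum_{j=0}^mq_j\rho_j=0,\qquad\sum_{j=0}^m\frac{q_jA_j}{\rho_j}=2\lambda X,\qquad\Lambda=\sum_{j=0}^m\frac{q_j\langle A_j,A_j\rangle}{\rho_j^3}. \tag{7}$$
In the middle identity, the last three components are (4). The first component follows because both sides are orthogonal to $X$.

Fix $P\in\Sigma$. Substituting $\tau^2$ for a local coordinate, we may assume that all orders at $P$ are even. Choose a holomorphic germ $\kappa$ such that $\hat X=\kappa^2X$ is holomorphic and $E:=\hat X(0)\ne0$. Then $\kappa(0)=0$ exactly when $P$ is a pole of $x$. The germs $s_j=\kappa\rho_j$ are holomorphic, since $s_j^2=\langle A_j,\hat X\rangle$. Moreover,
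$$\Lambda=\kappa^3\hat\Lambda,\qquad\text{where }\ \hat\Lambda=\sum_{j=0}^m\frac{q_j\langle A_j,A_j\rangle}{s_j^3}.$$
We will show that $\hat\Lambda$ is bounded. Then $\Lambda$ has no poles on $\Sigma$ and vanishes at the poles of $x$, so $\Lambda\equiv0$.

Let $J=\{j:\langle A_j,E\rangle=0\}$. Only the terms with $j\in J$ can be unbounded, and we may assume that $\langle A_j,A_j\rangle>0$ for some $j\in J$. The real vectors $\operatorname{Re}E$ and $\operatorname{Im}E$ are orthogonal to this $A_j$. The form has signature $(1,3)$ on $\mathbb R^4$, so it is negative definite on the real orthogonal complement of $A_j$. Hence $\langle E,\bar E\rangle<0$.

Since $E$ and $\bar E$ are null, it follows that
$$\mathbb C^4=\mathbb CE\oplus W\oplus\mathbb C\bar E,\qquad W:=\{E,\bar E\}^\perp,$$
and that the form is non-degenerate on the two-dimensional space $W$. Every $A_j$ with $j\in J$ is real and orthogonal to $E$, so it lies in $W$. It defines a non-zero linear form $\ell_j=\langle A_j,\cdot\rangle$ on $W$.

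Multiply $\kappa$ by a holomorphic unit so that the $E$-component of $\hat X$ is identically $1$. The equation $\langle\hat X,\hat X\rangle=0$ then gives $\hat X=\Xi(Y(\tau))$, where $Y(\tau)\in W$, $Y(0)=0$, and
$$\Xi(Y)=E+Y-\frac{\langle Y,Y\rangle}{2\langle E,\bar E\rangle}\,\bar E .$$
For $j\in J$, we have $s_j^2=\ell_j(Y)$. For $j\notin J$, we have $s_j=h_j(Y)$, where $h_j$ is a holomorphic branch of $\langle A_j,\Xi(\cdot)\rangle^{1/2}$ near $0\in W$. Put $H=\sum_{j\notin J}q_jh_j$.

We check the hypotheses of Lemma 3 with index set $J$. The first identity in (7) gives the first equation in (5). Next, $\langle\Xi,\Xi\rangle\equiv0$ on $W$, so $D\Xi(Y)U$ is orthogonal to $\hat X$ for every $U\in W$. Pairing the middle identity in (7) with $D\Xi(Y)U/(2\kappa)$ gives
$$\sum_{j\in J}\frac{q_j\ell_j(U)}{2s_j}+DH(Y)U=0,$$
which is the second equation in (5).

Finally, suppose that $Y(\tau)$ stays in a line through $0$. Then $\langle N,X\rangle\equiv0$ near $P$ for some non-zero $N\in W$. This identity then holds on $\Sigma$, and hence along the real arc. Its real or imaginary part places the arc in a plane, contrary to the hypothesis.

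By Lemma 3, $\sum_{j\in J}q_js_j^{-3}A_j\otimes A_j$ is bounded. Contracting this tensor with $\langle\cdot,\cdot\rangle$ shows that $\hat\Lambda$ is bounded. □

## 4. Critical Points in Two and Three Dimensions

We can now prove our main result.

**Theorem 3.** *Let $d\in\{2,3\}$ and $r_1,\dots,r_m>0$, and let $k$ be the dimension of the affine hull of the anchors.*

*(a) If $k\ge d-1$, then $f$ has finitely many critical points. Their number is at most $4\cdot7^{m+d-1}$, and every local minimizer is strict.*

*(b) If $k\le d-2$, then the critical set consists of finitely many points and at most one sphere of dimension $d-k-1$. Every point of that sphere is a global minimizer.*

*Proof.* Take $c=0$, so that the affine hull of the anchors is a linear subspace $V$.

Suppose first that $k=d=3$. An infinite critical set would contain an arc. By Proposition 2, the arc lies on a sphere about the origin, which we rescale to $\mathbb S^2$. On that sphere, $\varphi$ and $-g$ differ by a constant. The arc thus consists of critical points of $g|_{\mathbb S^2}$, contradicting Theorem 2.

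Now let $k\le2$. A critical point in $V$ is a critical point of $f|_V$. There are none if $k=0$. For $k\in\{1,2\}$, there are finitely many by Corollary 1, applied in $V$.

If $x\notin V$ is critical, then (1) gives $\sigma x\in V$, so $\sigma=0$. By Proposition 1, all such points are global minimizers and have the same distances to the anchors. They therefore have the same projection onto $V$ and the same distance from $V$. If they exist, then by symmetry they form exactly one sphere of dimension $d-k-1$. For $k=d-1$, this is a pair of points. This proves (b) and the finiteness in (a).

A non-strict local minimizer would be a limit of other local minimizers, so it cannot occur in (a). For the bound, we use Milnor's theorem, as Zolotov [14] did for related potentials. It states that a real variety in $\mathbb R^n$ defined by equations of degree at most $\delta$ has at most $\delta(2\delta-1)^{n-1}$ connected components [10]. Consider the variety
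$$y_j^2\|x-a_j\|^2=q_j^2\quad(j=1,\dots,m),\qquad x=\sum_jy_j(x-a_j)$$
in the variables $(x,y)\in\mathbb R^{d+m}$. Its relatively open subset $\{y_j>0\text{ for all }j\}$ is in bijection with the finite critical set, so it consists of isolated points. Taking $\delta=4$ gives the bound. □

Theorem 3 covers noiseless data with the source away from the anchors. In particular, the instance of [11, Example 8], for which the squared-range objective has a circle of critical points, gives only finitely many critical points of (ML).

The sphere in (b) does occur: take noiseless measurements of a source outside the affine hull of the anchors. The next two examples show that the number of critical points must depend on $m$ and that the sign condition on the ranges is needed.

**Example 1.** *On $\mathbb R^2$, take equal weights. Place $m-1\ge3$ anchors with a common positive range at the vertices of a regular polygon, and one anchor with a positive range at its center. The center is an anchor, so it is not a minimizer. By rotational symmetry, there are at least $m-1$ global minimizers.*

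**Example 2.** *On $\mathbb R^2$, let $a_1,a_2,a_3$ form an equilateral triangle on the unit circle, and let $a_4=0$. With equal weights and $r=(-1,1,1,4)$, we have, up to a constant,*
$$f(x)=(\|x\|-1)^2-\tfrac12(\rho_2+\rho_3-\rho_1).$$
*By Ptolemy's inequality, $\rho_2+\rho_3-\rho_1\ge0$, with equality on the shorter arc of the unit circle between $a_2$ and $a_3$. Both terms of $f$ have zero gradient in the interior of this arc. Thus one negative range can produce a curve of critical points that runs from one anchor to another.*

## 5. Applications

### 5.1. Convergence of Iterative Methods

**Corollary 2.** *Let $(x^k)$ be a bounded sequence with $x^{k+1}-x^k\to0$ whose accumulation points are critical points of $f$. The sequence converges in each of the following cases:*

*(i) the hypotheses of Theorem 3(a) hold;*

*(ii) $d$ is arbitrary, the anchors affinely span $\mathbb R^d$, and $\limsup_kf(x^k)<\min_jf(a_j)$.*

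*Proof.* The set of accumulation points of a bounded sequence with vanishing steps is connected. It is finite by Theorem 3 or Corollary 1, so it is a single point. □

For instance, the standard fixed point scheme of [2] is $x^{k+1}=x^k-\nabla\varphi(x^k)$. Convexity of $\sum_jq_j\rho_j$ gives
$$\varphi(x^{k+1})\le\varphi(x^k)-\tfrac12\|x^{k+1}-x^k\|^2.$$
As $f$ is coercive, case (ii) applies for spanning anchors whenever $f(x^0)<\min_jf(a_j)$, which is the initialization used in [2].

### 5.2. Circle Fitting

Given $a_1,\dots,a_m\in\mathbb R^2$, geometric circle fitting minimizes
$$F(x,R)=\sum_{j=1}^m(\|x-a_j\|-R)^2$$
over the center $x$ and the radius $R$. This is localization with an unknown emission time and equal arrival times [3]. The best-fitting circle need not be unique [5], and we are not aware of an earlier proof that there are only finitely many. As before, critical points are those with $x\notin\{a_1,\dots,a_m\}$.

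**Theorem 4.** *The function $F$ has finitely many critical points if and only if $a_1,\dots,a_m$ are not collinear. In that case, there are at most finitely many best-fitting circles.*

*Proof.* Translate so that $\sum_ja_j=0$, and put $M(x)=\frac1m\sum_j\|x-a_j\|$. The equation $\partial_RF=0$ means $R=M(x)$. Moreover,
$$F(x,M(x))=\sum_j\|a_j\|^2-m\,\psi(x),\qquad\psi(x):=M(x)^2-\|x\|^2 .$$
Hence the critical points of $F$ correspond to those of $\psi$. By the triangle inequality, $\psi\ge0$, with equality exactly when all the vectors $x-a_j$ point in the same direction. For collinear data, $\psi$ vanishes on a ray, and the interior points of that ray are critical.

Suppose that the data are not collinear and that $\psi$ has an arc of critical points. Along the arc, $\psi$ is a positive constant. We rescale the plane so that this constant is $1$. Then the function
$$\frac{M(x)}{\sqrt{1+\|x\|^2}}=\Big(1+\frac{\psi(x)-1}{1+\|x\|^2}\Big)^{1/2}$$
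also has zero gradient along the arc. The inverse stereographic projection $\pi:\mathbb R^2\to\mathbb S^2$ satisfies
$$\|\pi(x)-\pi(a)\|=\frac{2\|x-a\|}{\sqrt{(1+\|x\|^2)(1+\|a\|^2)}} .$$
The function above therefore equals $\sum_jq_j\|\pi(x)-\pi(a_j)\|$, with $q_j=\sqrt{1+\|a_j\|^2}/(2m)>0$. At least three of the points $\pi(a_j)\in\mathbb S^2$ are distinct, so they do not lie on one line. This contradicts Theorem 2.

Finally, a minimizer of $F$ is either a critical point or one of the points $(a_j,M(a_j))$. □

## 6. Conclusion

For positive ranges in two and three dimensions, we have shown that the ML localization objective can have a continuum of critical points only when the anchors lie in an affine subspace of codimension two. In every dimension, affinely spanning anchors give finitely many ML estimates.

Two questions remain open. The first is whether *all* critical points are isolated for spanning anchors when $d\ge4$. Theorem 1 restricts the possible exceptions, but Lemma 3 is specific to two variables. The second is whether the exponential bound in Theorem 3 can be replaced by a polynomial one.

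## References

[1] A. Albouy and V. Kaloshin. Finiteness of central configurations of five bodies in the plane. *Annals of Mathematics*, 176(1):535–588, 2012.

[2] A. Beck, M. Teboulle, and Z. Chikishev. Iterative minimization schemes for solving the single source localization problem. *SIAM Journal on Optimization*, 19(3):1397–1416, 2008.

[3] A. Beck and D. Pan. On the solution of the GPS localization and circle fitting problems. *SIAM Journal on Optimization*, 22(1):108–134, 2012.

[4] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[5] N. Chernov and C. Lesort. Least squares fitting of circles. *Journal of Mathematical Imaging and Vision*, 23(3):239–252, 2005.

[6] A. Enciso and D. Peralta-Salas. The finiteness conjecture for equilibria of electric fields generated by point charges of one sign. arXiv:2609.03965, 2026.

[7] M. Hampton and R. Moeckel. Finiteness of relative equilibria of the four-body problem. *Inventiones Mathematicae*, 163(2):289–312, 2006.

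[8] R. Hartshorne. *Algebraic Geometry*. Springer, 1977.

[9] D. R. Luke, S. Sabach, M. Teboulle, and K. Zatlawey. A simple globally convergent algorithm for the nonsmooth nonconvex single source localization problem. *Journal of Global Optimization*, 69(4):889–909, 2017.

[10] J. Milnor. On the Betti numbers of real varieties. *Proceedings of the American Mathematical Society*, 15(2):275–280, 1964.

[11] Y.-M. Pun and A. M.-C. So. Global strong convexity and characterization of critical points of time-of-arrival-based source localization. *Computational Geometry: Theory and Applications*, 2024.

[12] H.-D. Qi, N. Xiu, and X. Yuan. A Lagrangian dual approach to the single-source localization problem. *IEEE Transactions on Signal Processing*, 61(15):3815–3826, 2013.

[13] Q. Zhou. Equilibrium finiteness and Saari's conjecture for the planar circular restricted N-body problem. arXiv:2611.33570, 2026.

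[14] V. Zolotov. Upper bounds for the number of isolated critical points via the Thom–Milnor theorem. *Analysis and Mathematical Physics*, 13, 2023.
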